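# A direct proof that simple looping expressions are learnable from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau proved that his algorithm $\mathcal{SL}$-`infer` identifies the simple looping languages in the limit from positive data. We give a short proof from the definitions: once the algorithm has seen two particular words for each union-free part of the target expression, it returns that very expression. No characterization or uniqueness theorem is needed.

*Keywords:* Regular expressions; Identification in the limit; Characteristic samples

## 1. Introduction

Since Gold [6] showed that the regular languages cannot all be learned from positive examples, much work has gone into finding subclasses that can. Some learners construct automata, like Angluin's for reversible languages [1]. Others, motivated by XML, construct restricted regular expressions [2,5]. Fernau [4] introduced the class $\mathcal{SL}$ of *simple looping languages*, and his main result [4, Theorem 4] is that the algorithm $\mathcal{SL}$-`infer` identifies this class in the limit.

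His proof, the only earlier one we know, compares the *language* of the hypothesis with the target language. It passes from expressions to a class of automata [4, Theorem 2] and selects a sample from the automaton. It then proves two language inclusions, one of them by removing and reinserting loops. For uniqueness of the hypothesis, it appeals to a characterization by minimal automata [4, Theorem 3], which rests on unfolding automata into trees [4, Lemma 7].

We compare the *expressions* instead. Each block $a^k$ or $a^ka^*$ of the hypothesis is computed from a set of run lengths, and alignment forces all these runs to come from identical blocks of the target. So the block is correct as soon as the length $k$ has been seen, together with $k+1$ if there is a star. This gives correctness and convergence in one step. The class and the algorithm are those of [4], and we also prove the additional properties of the learner stated there. No result from the literature is used in the proofs.

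Using one extra letter to witness a loop is Fernau's idea, and he remarks that one word may witness several loops [4, Section 5.3]. Examples that unfold all loops at once appear, in other learning models, in work of Brāzma [3] and Kinber [8]. The update rule in Section 5.2 makes explicit the incremental procedure sketched in [4]. It is a least-upper-bound rule of the kind studied by Heinz, Kasprzik and Kötzing [7].

*Organization of the paper.* Section 2 recalls the definitions. Sections 3 and 4 restate alignment and the algorithm in terms of blocks. Section 5 proves the theorem, and Section 6 discusses the reach of the argument.

## 2. Preliminaries

### 2.1. Learning in the limit

A learner receives an enumeration $w_1,w_2,\dots$ of a language $L$, in any order and possibly with repetitions, and outputs a hypothesis after each word. It *identifies* a class *in the limit* if, on every enumeration of every $L$ in the class, its hypotheses are eventually equal to one fixed description of $L$. The learner is

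- *set-driven* if its hypothesis depends only on the set of words received (it is then also *order-independent*);
- *consistent* if its hypothesis generates all words received;
- *iterative* if each hypothesis is computed from the preceding one and the new word;
- *conservative* if it keeps any hypothesis that generates the new word;
- *strong monotonic* if each hypothesized language contains the preceding one.

### 2.2. Simple looping expressions

Fix a finite alphabet $\Sigma$, and write $\lambda$ for the empty word. A *block* with letter $a$ is an expression $a^k$ or $a^ka^*$ with $k\ge1$. A *term* is a concatenation of blocks in which adjacent blocks have different letters. The empty concatenation is the term $\lambda$.

The following are Definitions 1 and 2 of [4].

**Definition 1.** Spell out two distinct terms letter by letter as
$$\beta=b_1^{y_1}\cdots b_p^{y_p},\qquad \gamma=c_1^{z_1}\cdots c_q^{z_q},\qquad y_j,z_j\in\{1,*\},$$
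and let $b_{p+1}=c_{q+1}$ be an endmarker outside $\Sigma$. Let $K$ be the length of the longest common prefix of $b_1\cdots b_p$ and $c_1\cdots c_q$. The terms are *left-aligned* if $y_j=z_j$ for all $j\le K$ and, when $K>0$, also $b_K\notin\{b_{K+1},c_{K+1}\}$.

**Definition 2.** A *simple looping expression* $E$ is a finite union of pairwise left-aligned terms. The class $\mathcal{SL}$ consists of the languages $L(E)$ of these expressions.

We treat $E$ as the set of its terms, always printed in a fixed order.

## 3. Blocks and alignment

Every word has a unique factorization $w=a_1^{n_1}\cdots a_m^{n_m}$ with $n_i\ge1$ and $a_i\ne a_{i+1}$. We call $a_i^{n_i}$ its $i$th *run* and $[w]=a_1\cdots a_m$ its *shape*, and we write $[S]=\{[w]\mid w\in S\}$. Likewise, the shape $[\alpha]$ of a term is the sequence of letters of its blocks. Blocks generate only non-empty words, and adjacent blocks have different letters. Hence
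$$w\in L(\alpha)\iff [w]=[\alpha]\text{ and, for each } i,\text{ the $i$th block of $\alpha$ generates the $i$th run of } w. \tag{1}$$

**Lemma 1.** *Two distinct terms are left-aligned if and only if their $i$th blocks are equal whenever their shapes have a common prefix of length $i\geq 1$.*

**Proof.** The condition on blocks says that the terms can be written as $\pi\beta'$ and $\pi\gamma'$, where $\pi$ consists of whole blocks of both, and $\beta',\gamma'$ do not begin with the same letter. In such a factorization, $\pi$ must occupy exactly the first $K$ positions. So the factorization exists if and only if these positions carry the same exponents in both terms and end at a block boundary in both. These are the two requirements of Definition 1. □

## 4. The learning algorithm

Let $S$ be a finite sample. For a non-empty prefix $u=a_1\cdots a_i$ of a shape in $[S]$, put
$$N_S(u)=\{\text{length of the $i$th run of } w \mid w\in S,\ [w]\text{ begins with }u\}.$$
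With $k=\min N_S(u)$, define the block
$$B_S(u)=\begin{cases}a_i^k&\text{if }N_S(u)=\{k\},\\ a_i^ka_i^*&\text{otherwise.}\end{cases}\tag{2}$$
The hypothesis has one term for each shape in the sample:
$$H(S)=\{\,B_S(a_1)\,B_S(a_1a_2)\cdots B_S(a_1\cdots a_m)\mid a_1\cdots a_m\in[S]\,\}.\tag{3}$$
By Lemma 1, $H(S)$ is a simple looping expression.

**Example 1.** The running example of [4] is $S=\{ababb,aabb,ababa,abc\}$. Here $N_S(u)=\{1,2\}$ for $u=a,\ ab,\ abab$, and $N_S(u)=\{1\}$ for $u=aba,\ abc,\ ababa$. Thus
$$H(S)=aa^*bb^*\ \cup\ aa^*bb^*c\ \cup\ aa^*bb^*abb^*\ \cup\ aa^*bb^*abb^*a .$$

Let us check that $H$ is $\mathcal{SL}$-`infer`. The first phase of that algorithm [4, Algorithm 1] groups the words by first letter, deletes their first runs, and recurses on each group. By induction on $i$, the group reached by the letters $u=a_1\cdots a_i$ consists of the sample words whose shape begins with $u$, with their first $i-1$ runs deleted. So the nodes of the recursion tree are the prefixes of shapes in $[S]$, and the first runs in group $u$ have the lengths $N_S(u)$. The final nodes are those where a sample word ends, namely the members of $[S]$. This includes the root if $\lambda\in S$.

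The second phase [4, Algorithm 2] labels the arc into $u$ with $a_i^{\min N_S(u)}$. It adds an $a_i$-loop at $u$ exactly if $\max N_S(u)>\min N_S(u)$. Arc and loop together spell (2), and the paths from the root to the final nodes spell (3). These paths cover the tree, so the labeled tree and $H(S)$ are two notations for the same hypothesis.

## 5. The class $\mathcal{SL}$ is learnable

### 5.1. Identification

For a term $\alpha$, let $\alpha_0$ and $\alpha_1$ be the words obtained by replacing every star by the exponent $0$ and by the exponent $1$, respectively. Put
$$\chi(E)=\{\alpha_0,\alpha_1\mid\alpha\in E\}\subseteq L(E).$$

**Theorem 1.** *If $E$ is a simple looping expression and $S$ is a finite set with $\chi(E)\subseteq S\subseteq L(E)$, then $H(S)=E$. Consequently, $\mathcal{SL}$-`infer` identifies $\mathcal{SL}$ in the limit from positive data.*

**Proof.** By (1) and the two inclusions, $[S]=\{[\alpha]\mid\alpha\in E\}$. It therefore suffices to show, for each $\alpha\in E$, that the term of $H(S)$ with shape $[\alpha]$ is $\alpha$.

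Let $B$ be the $i$th block of $\alpha$, and let $u$ be the prefix of $[\alpha]$ of length $i$. By Lemma 1, every term of $E$ whose shape begins with $u$ has $B$ as its $i$th block. By (1), $B$ therefore generates every run counted in $N_S(u)$. These runs include the $i$th runs of $\alpha_0$ and $\alpha_1$. Hence:

- if $B=a^k$, then $N_S(u)=\{k\}$;
- if $B=a^ka^*$, then $N_S(u)$ contains $k$ and $k+1$ and nothing smaller than $k$.

In both cases $B_S(u)=B$, which proves $H(S)=E$.

Any enumeration of $L(E)$ eventually lists the finite set $\chi(E)$. From then on, every hypothesis is $E$. □

The characteristic sample $\chi(E)$ has total length at most twice the number of letter occurrences in $E$.

### 5.2. Properties of the learner

**Theorem 2.** *$\mathcal{SL}$-`infer` outputs only descriptions of languages in $\mathcal{SL}$. It is set-driven, order-independent, consistent, iterative, conservative and strong monotonic, and it has polynomial update time.*

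**Proof.** We have seen that $H(S)$ is simple looping, and it depends only on the set $S$. Since $B_S(u)$ generates all runs counted in $N_S(u)$, consistency follows from (1).

Now add a word $w=a_1^{n_1}\cdots a_m^{n_m}$, factored into runs. This adds $[w]$ to $[S]$ and $n_i$ to $N_S(a_1\cdots a_i)$ for each $i$, and changes nothing else. By (2), the block at $a_1\cdots a_i$ becomes

- $a_i^{n_i}$, if it was undefined or equal to $a_i^{n_i}$;
- $a_i^{\min(k,n_i)}a_i^*$ otherwise, where the old block was $a_i^k$ or $a_i^ka_i^*$.

This rule uses only $H(S)$ and $w$, and it visits at most $|w|+1$ nodes of the tree. So the learner is iterative, with polynomial update time. No shape is lost and the language of no block shrinks, so it is strong monotonic. Finally, suppose $w\in L(H(S))$. By (1), its shape is already present and each visited block already generates the corresponding run. The rule then changes nothing, so the learner is conservative. □

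### 5.3. Hypothesis spaces

Three other output formats are considered in [4], and each is computed from the labeled tree in polynomial time. Spelling out the arc labels gives a deterministic automaton, and minimizing it gives the minimal one. Writing the tree with common prefixes factored out gives a compact expression. Fix one procedure for each conversion. Once $H(S)$ is constant, so is the converted hypothesis, and identification holds in all four formats.

Uniqueness of the representation [4, Corollary 2] is now a consequence of learning.

**Corollary 1.** *Each language in $\mathcal{SL}$ has exactly one simple looping expression. For finite $S$, the language $L(H(S))$ is the least member of $\mathcal{SL}$ containing $S$.*

**Proof.** Let $E,E'$ be simple looping. If $L(E)=L(E')$, then $E=H(\chi(E)\cup\chi(E'))=E'$ by Theorem 1. If $S\subseteq L(E)$, then $L(H(S))\subseteq L(H(S\cup\chi(E)))=L(E)$ by strong monotonicity and Theorem 1. □

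## 6. Extensions and prospects

The proof of Theorem 1 also handles loops with multiplicities, as proposed in [4, Section 6.1]. Allow blocks $a^k(a^p)^*$ with $k\ge1$ and $p\ge0$, where $p=0$ means no loop, and take the condition of Lemma 1 as the definition of alignment. In place of (2), let the learner choose $k=\min N_S(u)$ and $p=\gcd\{n-k\mid n\in N_S(u)\}$, with $\gcd\{0\}=0$. For a target block $a^k(a^p)^*$, all observed lengths lie in $\{k,k+p,k+2p,\dots\}$, and the words $\alpha_0,\alpha_1$ supply $k$ and $k+p$. So the block is again recovered exactly.

The argument depends on (1), which lets the learner divide a word into the parts generated by the blocks without knowing the target. For loops such as $(ab)^*$, runs no longer give this division. Extending the method to such loops would require another way of finding it.
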